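# Lower bounds for distributed OPF algorithms on trees and chains of regions

Claude

*Autonomous unpublished manuscript*

*Abstract*— **When the regions of a power network form a tree and each has few tie-lines, one might hope to solve the Optimal Power Flow (OPF) problem in a number of iterations polylogarithmic in the number R of regions and in the inverse accuracy. We prove two worst-case lower bounds against this. Both concern accuracy inverse polynomial in R on networks of polynomial size, and both allow unlimited local computation and arbitrary broadcast messages of bounded length. On a chain whose neighbouring regions share polylogarithmically many tie-lines, every randomized algorithm needs $R^{1/3-\eta}$ rounds, for any fixed $\eta>0$, even with R bits per message. On a tree of bounded degree with single tie-lines, every deterministic algorithm needs $\exp(\Omega((\log R)^{1/3}))$ rounds or bits per message. The bounds hold for the semidefinite relaxation and for the nonconvex problem.**

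## I. Introduction

The OPF problem asks for the cheapest operating point of a power network. When several operators share the network, it is solved iteratively, with each region optimizing locally and reporting on its tie-lines [1], [2]. Devane and Lestas [3] studied the semidefinite relaxation of [4] for regions joined in a tree, where only three real quantities must be reconciled on each tie-line. They proved convergence without strict convexity, but gave no rate. This raises the question of how fast any algorithm can be in that setting.

There are reasons to expect a very fast one. Newton steps can be computed exactly by message passing on a tree [5]. Convex programs of small treewidth can be solved in nearly linear time [6]. Sums of convex functions of few variables can be minimized with polylogarithmic communication per function on average [7], [8]. However, the general bound on the number of *sequential* iterations is still that of interior-point methods [9], which grows as $\sqrt R$. Dong, Lee and Ye [6, Sec. 1.2.3] raise the possibility of an iteration count polynomial in the treewidth and in logarithmic terms, and suggest that it would need a substantially new algorithm.

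We show that this is impossible when the regional problems are private. In both of our results the data are polynomially bounded, the accuracy is $R^{-O(1)}$, and every message is heard by every region.

1. On a chain with polylogarithmically many tie-lines between neighbours, randomized algorithms need $R^{1/3-\eta}$ rounds, even with messages of R bits (Theorem 2).
2. In the setting of [3], with single tie-lines and a bounded number of them per region, no deterministic algorithm has both its number of rounds and its message length below $\exp(c(\log R)^{1/3})$ (Theorem 3).

The study of communication in convex optimization goes back to [10]. Existing lower bounds on rounds use functions of many variables [11], [12], or restrict algorithms to linear-span updates and communication between neighbours [13], [14]. Those of [15] concern problems with few variables in total, for which polylogarithmically many rounds suffice. To our knowledge, no superpolylogarithmic bound has been published for unrestricted algorithms at bounded or polylogarithmic width.

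Our networks perform a long sequence of table lookups, each determining the argument of the next, as in pointer chasing [16]. Convexity is the obstacle. A small admixture of wrong arguments can corrupt a lookup, and if this error grows by a constant factor each time, then only $O(\log(1/\varepsilon))$ lookups are enforced at accuracy $\varepsilon$. We suppress the growth by spreading each computation over many copies, chosen so that a wrong argument meets the right one in few of them. The set system in Section III-A is the standard polynomial one [17], and hiding data in a convex curve is an idea also used in [15]. The new ingredients are two recursions that suppress the error while passing only a few variables between regions.

Section II sets out the model and shows that power networks can represent arbitrary linear constraints. Section III proves the two lower bounds, and Section IV concludes.

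## II. Formulation of the problem

### A. The OPF problem

As in [3], each tie-line is cut at its midpoint, and each half ends in a dummy bus of the corresponding region. Each region chooses a Hermitian matrix $W\succeq0$, which stands for $VV^*$. For a line $jk$ of impedance $z$, put

$$v_j=W_{jj},\qquad S_{jk}=\frac{W_{jj}-W_{jk}}{\bar z},\qquad \ell=\frac{W_{jj}+W_{kk}-2\operatorname{Re}W_{jk}}{|z|^2}\ge0 .$$

These quantities satisfy the usual branch flow relations

$$S_{jk}+S_{kj}=z\ell,\qquad v_j-v_k=2\operatorname{Re}(\bar zS_{jk})-|z|^2\ell,\qquad |S_{jk}|^2\le v_j\ell. \tag{1}$$

The net injection at bus $j$ is $P_j+iQ_j=\sum_kS_{jk}$. At each non-dummy bus, $P_j$, $Q_j$ and $v_j$ must lie in given intervals. The cost is the sum of $P_j$ over these buses. Consistency requires the two dummy buses of a tie-line to have opposite injections and equal values of $v$.

Let $f^*$ be the optimal value of the unrelaxed problem, in which all the matrices come from one voltage vector. An *$\varepsilon$-solution* is a collection of regional matrices that obey their own constraints, violate the consistency constraints by at most $\varepsilon$ in total, and have cost at most $f^*+\varepsilon$. Solving either the relaxed or the unrelaxed problem to accuracy $\varepsilon$ produces an $\varepsilon$-solution.

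A family of instances is *$(R,C)$-bounded* if:

- its members share the same regions and tie-lines, with at most $R$ regions and $R^C$ buses;
- impedance moduli lie in $[1,R^C]$, and interval endpoints lie in $[-2,2]$;
- every member is feasible without relaxation.

### B. Distributed algorithms

In each round, all regions simultaneously broadcast $B$ bits. A message is an arbitrary function of the sender's data and of all earlier messages. After the last round, each region outputs its matrix. The algorithm may be designed for the family in question. A randomized algorithm may also use shared random bits.

*Remark 1:* A coordinator or link processor has no private data, so every region can simulate it. The model therefore includes finite-precision implementations of the algorithm of [3], of ADMM, and of cutting-plane and interior-point methods. The diameter of the network plays no role.

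### C. Linear problems as OPF problems

In a *linear problem*, each region has its own real variables and constraints $b\le\sum_ja_je_j\le b'$. Each tie-line identifies three variables of one region with three of another. The problem has *size $n$* if there are at most $n$ variables, constraints and tie-lines, all data are integers of modulus at most $n$, and the constraints confine every variable to $[-n,n]$. A *$\xi$-approximate point* violates each constraint and identification by at most $\xi$.

**Theorem 1:** There is an absolute constant $C_0$ with the following property. Let $n\ge2$, $0<\xi\le1$ and $\delta=(\xi/n)^{C_0}$. A linear problem of size $n$ can be converted, region by region, into an OPF problem on the same regions and tie-lines, with $O(n)$ buses, impedance moduli in $[1,1/\delta]$ and interval endpoints in $[-2,2]$. Each variable is assigned a bus $j$ in its region. If the linear problem is feasible, then:

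(a) the unrelaxed OPF problem is feasible;

(b) in every $\delta^2$-solution, the numbers $e_j=(v_j-1)/(2\delta)$ form a $\xi$-approximate point.

*Proof:* The notation $O^*(\cdot)$ hides a fixed power of $n$. We first enlarge the linear problem. If a tie-line identifies the variables $(x,y,w)$, one of its regions receives new variables defined by

$$(e_1,e_2,e_3)=(x+y,\;x+2y,\;x+3y+w). \tag{2}$$

The other region receives the same with $(y,w)$ replaced by $(-y,-w)$. Every variable $e$ is given a companion $e'$ with $e+e'=0$, which lets us make all coefficients nonnegative. In each region we also add a redundant bound on the sum of all its variables, so that its network will be connected.

Take one bus for each variable and one for each constraint. The bus $c$ of the constraint $b\le\sum a_je_j\le b'$ is joined to each bus $j$ with $a_j>0$ by a resistive *weak line* of conductance $\delta^{1/2}a_j$. We require

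$$v_c=1,\qquad -\delta^{3/2}b'\le P_c\le-\delta^{3/2}b .$$

On each side of a tie-line, the dummy bus 0 and the buses 1, 2, 3 of (2) form a path with impedances $1,\,1,\,1+i$. At buses 1 and 2 we require $|P|,|Q|\le\delta^{5/4}$. All remaining limits are $|P|,|Q|\le1$ and $1/2\le v\le2$.

For (a), take a feasible point of the linear problem and set $V_c=1$ at the constraint buses. On the two sides of each tie-line set

$$V_j=1+\delta x\pm\delta Z_j(y-iw),\qquad (Z_0,Z_1,Z_2,Z_3)=(0,1,2,3+i).$$

At the other buses set $V_j=1+\delta e_j$. Then $\operatorname{Re}V_j=1+\delta e_j$ at every variable bus, so $P_c=-\delta^{3/2}\sum a_je_j$ exactly. The current is constant along each path and across its tie-line. Hence consistency holds, and the injections at buses 1 and 2 come only from weak lines and are $O^*(\delta^{3/2})$. All limits are met if $C_0$ is large enough. The cost equals the total loss, so $f^*=O^*(\delta^2)$.

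For (b), sum the first relation in (1) over all lines. The total loss $\sum\operatorname{Re}(z)\ell$ equals the cost plus the real injections at the dummy buses, and so is $O^*(\delta^2)$. Applying the second relation to the weak lines at $c$ gives

$$P_c=-\delta^{3/2}\sum_ja_je_j+O^*(\delta^2).$$

Thus every linear constraint holds up to $O^*(\delta^{1/2})$.

By the third relation, each weak line carries power $O^*(\delta^{5/4})$. On one side of a tie-line, write $1+2\delta\tilde x$ for $v_0$ and $\delta(\tilde y+i\tilde w)$ for the power arriving at the dummy bus. Power balance at buses 1 and 2 shows that all three lines of the path carry this power, up to $O^*(\delta^{5/4})$. The second relation in (1) then gives (2) for $(\tilde x,\tilde y,\tilde w)$, up to $O^*(\delta^{1/4})$. By consistency, the same holds on the other side with $(\tilde x,-\tilde y,-\tilde w)$. Since (2) is invertible, the two copies of $(x,y,w)$ agree up to $O^*(\delta^{1/4})$. All these errors are at most $\xi$ when $C_0$ is large enough. ■

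### D. Configuration trees

Our linear problems have the following form. Each edge of a rooted tree carries a vector. Each node has a finite list of *configurations*, and a configuration assigns a vector to each incident edge, zero unless stated otherwise. The node chooses weights in $[0,1]$ for its configurations and offers the weighted sum on each edge. The two offers on an edge must agree, and the weights of the root must sum to one.

Nodes become regions. An edge vector is carried by tie-lines three coordinates at a time, and may be copied through intermediate regions.

A *block* is a subtree together with the edge above it. It *supplies* a vector if it can offer that vector on its top edge while agreeing on all inner edges. It *certifies* a linear functional $L$ if functionals can be attached to its edges, with $L$ on the top edge, so that every configuration $x$ of every node satisfies

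$$L_{\rm top}(x_{\rm top})\ge\sum_{\text{children }c}L_c(x_c). \tag{3}$$

**Lemma 1:** Suppose a configuration tree gives a feasible linear problem of size $n$. Apply Theorem 1 with $\xi=n^{-C_1}$, where $C_1$ is a large absolute constant. In any $\delta^2$-solution, let $p$ be the probability vector nearest to the weights read from the root's matrix. If the blocks below the root certify functionals $L_c$, using only coefficients of modulus at most $n$, then

$$\sum_{x}p_x\sum_cL_c(x_c)\ge-\tfrac1{10}, \tag{4}$$

where $x$ ranges over the configurations of the root.

*Proof:* Multiply (3) by the weights, which are at least $-\xi$, and sum over all configurations of non-root nodes. The terms on inner edges cancel up to $n^{O(1)}\xi$. Passing to the root's offers, and then to $p$, adds errors of the same order. ■

## III. Round complexity analysis

In both constructions the leaves, called *tables*, hold all the private data. In particular, the output of the root is determined by the broadcast messages and any shared randomness.

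### A. Chains of regions

We need a multiparty form of the pointer chasing bound [16]. The argument is of a standard kind, and we include it for completeness.

**Lemma 2:** Let players $1,\dots,T$ hold independent uniformly random maps $f_1,\dots,f_T$ from an $N$-element set to itself. Fix $a_0$ and put $a_j=f_j(a_{j-1})$. If each player broadcasts $K$ bits per round, then any guess of $a_T$ based on $T-1$ rounds is correct with probability at most $(2+T^2K)/N$.

*Proof:* Fix the shared randomness. For a distribution $P$, put $X(P)=\sum_a(P(a)-2/N)_+$. The inequality $u\ln u-u+1\ge(u-2)_+\ln2$, applied to $u=NP(a)$, gives $X(P)\le\log_2N-H(P)$.

Let $\Pi_j$ consist of the first $j$ rounds together with $a_1,\dots,a_j$. Each value of $\Pi_j$ constrains the maps separately, so they remain independent given $\Pi_j$. Let $X_j$ be the expectation of $X$ applied to the conditional law of $a_{j+1}$ given $\Pi_j$. Then $X_0=0$.

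For $1\le j<T$, let $m$ be the message of player $j+1$ in round $j$. Let $\phi(a)\in[0,1]$ be $X$ applied to the law of $f_{j+1}(a)$ given $(\Pi_{j-1},m)$. By independence, $X_j=\mathbb E\,\phi(a_j)$, and conditioning on $m$ does not alter the law of $a_j$ given $\Pi_{j-1}$. Hence

$$X_j\le X_{j-1}+\frac2N\,\mathbb E\sum_a\phi(a)\le X_{j-1}+\frac2N\,I(f_{j+1};\Pi_{j-1},m)\le X_{j-1}+\frac{2jK}N .$$

The second step uses subadditivity of entropy. The third uses the chain rule, to which only the messages of player $j+1$ contribute. Thus $X_{T-1}\le T^2K/N$, and a guess succeeds with probability at most $2/N+X_{T-1}$. ■

**Theorem 2:** For every $\eta\in(0,1/3)$ there is a constant $C$ such that the following holds for all large $R$. There is an $(R,C)$-bounded family whose regions form a chain, with at most $(\log R)^C$ tie-lines between neighbours. Every randomized algorithm with $B=R$ and at most $R^{1/3-\eta}$ rounds has, on some member, probability at most $3/R$ of returning an $R^{-C}$-solution.

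*Proof:* Put $N=R^5$, $k=\lceil(\log_2R)^{1/\eta}\rceil$ and $\gamma=1/(5k)$. Let $q$ be a power of two between $5k\log_2N$ and $10k\log_2N$. As *pointers*, take $N$ polynomials over $\mathbb F_q$ of degree at most $\log_2N$. Two distinct pointers agree at no more than $\gamma q$ points.

Let $u(a)\in\{0,1\}^{q^2}$ be the indicator of the graph of $a$, and define

$$D(a',a)=1-\langle u(a'),u(a)\rangle/q,\qquad \mathbf m(a,b)=(1,u(a),u(b)).$$

Then $D(a,a)=0$, and $D(a',a)\in[1-\gamma,1]$ for $a'\ne a$. There is a linear functional with

$$L^A_{a,b}(\mathbf m(a',b'))=A\,D(a',a)-D(b',b).$$

Say that a block *computes $f$ with gain $A$* if, for every $a$, it supplies $\mathbf m(a,f(a))$ and certifies $L^A_{a,f(a)}$. We use three kinds of node. In each case the claim about supply is immediate, so we check only (3).

*Tables.* A leaf with configurations $\mathbf m(a,f(a))$ computes $f$ with gain $1+5\gamma$, because $(1+5\gamma)(1-\gamma)\ge1$.

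*Series nodes.* Let two blocks compute $f_1,f_2$ with gains $A_1,A_2$. For each triple $(a',b',c')$ of pointers, give their parent a configuration with $\mathbf m(a',c')$ on top and $\mathbf m(a',b')$, $\mathbf m(b',c')$ below. With $b=f_1(a)$ and $c=f_2(b)$, attach $A_2L^{A_1}_{a,b}$ and $L^{A_2}_{b,c}$ to the lower edges. Then (3) holds with equality for $L^{A_1A_2}_{a,c}$. The node therefore computes $f_2\circ f_1$ with gain $A_1A_2$.

*Spreading nodes.* Take $q^2$ identical copies, indexed by $\mathbb F_q^2$, of a block computing $f$ with gain $A\le3$. For each pair $(a',b')$, give their parent a configuration with $\mathbf m(a',b')$ on top and on the edge to every copy lying on the graph of $a'$. With $b=f(a)$, attach $q^{-1}L^A_{a,b}$ to the copies on the graph of $a$, and zero to the others. Attach $L^{1+5\gamma}_{a,b}$ on top.

If $a'=a$, both sides of (3) equal $-D(b',b)$. Otherwise the right side is at most $3\gamma$, and the left side is at least $(1+5\gamma)(1-\gamma)-1\ge3\gamma$. The gain is thus restored to $1+5\gamma=1+1/k$.

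Now start from tables, and repeatedly join $k$ blocks in series and spread the result. This is legitimate because $(1+1/k)^k\le3$. Each repetition multiplies the number of composed maps by $k$, the number of nodes by at most $2kq^2$, and the certificate coefficients by at most 3. Perform $h$ repetitions, where $h$ is the largest integer with $(2kq^2)^h<R$. For large $R$ we have $2kq^2\le k^{3+3\eta}$, so the number of maps is

$$T=k^h\ge R^{1/(3+3\eta)}/k>R^{1/3-\eta}.$$

Add a root with configurations $\mathbf m(a_0,b')$ for all $b'$. The tree is feasible for every choice of $f_1,\dots,f_T$.

Arrange the nodes along a chain in depth-first preorder, copying edge vectors through intermediate regions. A tree edge that crosses the gap after a node starts at that node or at one of its ancestors. The depth is at most $hk+1$ and each node has at most $q^2$ children. Each gap therefore needs $O(hkq^4)=(\log R)^{O(1/\eta)}$ tie-lines. The linear problem has size $R^{O(1)}$, so Theorem 1 and Lemma 1 give an $(R,C)$-bounded family.

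For an $R^{-C}$-solution, (4) reads $\sum_{b'}p_{b'}D(b',a_T)\le1/10$. Thus $p$ puts weight at least $7/8$ on $a_T$, and the output of the root reveals $a_T$. Choose the maps at random, and let player $j$ simulate all tables holding $f_j$. Lemma 2 applies with $K=R^2$ and $T\le R$, and bounds the average success probability by $3/R$. ■

### B. Trees with single tie-lines

With three coordinates per edge we encode pointers on a parabola, where they cannot be nearly equidistant. We therefore spread one bit at a time. The position of a copy in the tree must not reveal which pointer it will receive, so the choice of copies is itself made the outcome of a slow computation.

From now on $q=400$, and pointers are strings $s\in\{0,1\}^M$ with $M\ge5$. Put $N=2^M$ and $[s]=\sum_{i=0}^{M-1}9^is_i$. Define vectors and linear functionals by

$$\mathbf m(\theta,y)=(1,\theta,\theta^2+y),\qquad L_{\theta,a}(\mathbf m(\theta',y))=(\theta'-\theta)^2+y-a .$$

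Every configuration of a non-root node has on top a vector $\mathbf m(\theta,y)$ with an integer *label* $\theta$ and $y\in[0,1]$. For each of its labels, the node also has a fallback configuration with $\mathbf m(\theta,1)$ on top and zero below. Consequently,

$$\text{a block supplies }\mathbf m(\theta,1)\text{ and certifies }L_{\theta,0}\text{ for each of its top labels }\theta. \tag{5}$$

A block of *scale* $e$ has top labels $9^e[s]$. It is *$\alpha$-low at $s$* if it supplies $\mathbf m(9^e[s],\alpha)$. It is *$\alpha$-high at $s$* if it certifies $L_{9^e[s],\,1-\alpha}$. Both properties persist when $\alpha$ increases within $[0,1]$.

A table holds a function $g:\{0,1\}^M\to\{0,1\}$. It has scale 0 and configurations $\mathbf m([s],g(s))$. It is 0-low at $s$ if $g(s)=0$. It is 0-high at $s$ if $g(s)=1$, because distinct labels differ by at least one.

**Composition.** Given blocks $G,H$ of scales $e_G$ and $e_H\le2$, we build a block $G\triangleright H$ of scale $e=e_G+1$.

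For a pair of pointers $(s,t)$, start from the label $\theta_0=9^e[s]$. For $i=M-1,\dots,0$ in turn, make one step that adds the term $3t_i$, followed by $e_H+i$ steps that each multiply this term by 9. We say that these steps *move* the bit $t_i$. This gives labels $\theta_0,\dots,\theta_r$ with $r\le M^2$ and

$$\theta_r=9^e[s]+3\cdot9^{e_H}[t].$$

Put $\hat\theta_j=\theta_j$ for $j<r$, and $\hat\theta_r=9^{e_H}[t]$.

In each $\theta_j$, the bits present multiply distinct powers of 3. Hence, if two pairs differ in a bit with coefficient $3^m$, their labels differ by at least $3^m/2$. Write $\Delta_j=\theta_j(s',t')-\theta_j(s,t)$. Since $|[s']-[s]|\le\frac98\,9^i$ when $i$ is the highest differing position, we have

$$9^{e_G}\big|[s']-[s]\big|\le\tfrac14|\Delta_j|,\qquad 9^{e_H}\big|[t']-[t]\big|\le|\Delta_r|. \tag{6}$$

If $t$ and $t'$ agree in the bit moved at step $j$, then $\Delta_j=\Delta_{j-1}$. Otherwise, an adding step changes the difference by 3, while a step from coefficient $3^m$ to $3^{m+2}$ changes it by $8\cdot3^m\le16|\Delta_{j-1}|$. As the differences are integers, in every case

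$$\Delta_j^2\le289\Delta_{j-1}^2+9. \tag{7}$$

A *strip* is a row or a column of the $q\times q$ grid. At step $j$, the strips *admissible* for $t$ are the rows if the moved bit is 0, and the columns if it is 1.

A *switch of step $j$* is a node with two kinds of children:

- $2q$ *tests*, one for each strip, which are copies of $G$;
- $q^2$ *successors*, one for each grid point, which are switches of step $j+1$, or copies of $H$ if $j=r$.

All copies have their own tables, which may be filled differently. The switch has a configuration for every pair $(s,t)$, admissible strip $\sigma$ and vector $(y_c)\in\{0,1\}^\sigma$. It places

- $\mathbf m(\theta_{j-1},\,q^{-1}\sum_cy_c)$ on top;
- $q^{-1}\mathbf m(\hat\theta_j,y_c)$ on the edge to each successor $c\in\sigma$;
- $\mathbf m(9^{e_G}[s],1/4)$ on the edge to test $\sigma$.

The block $G\triangleright H$ is a switch of step 1 with everything below it.

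**Lemma 3:** Fix $(s,t)$, a switch of step $j$ and an admissible strip $\sigma$. Suppose test $\sigma$ is $\frac14$-low at $s$ and all other tests are $\frac14$-high at $s$. Let $a$ be the mean of numbers $a_c\in[0,1]$, $c\in\sigma$.

(a) If each successor $c\in\sigma$ supplies $\mathbf m(\hat\theta_j,a_c)$, then the switch supplies $\mathbf m(\theta_{j-1},a)$.

(b) If each successor $c\in\sigma$ certifies $L_{\hat\theta_j,a_c}$, then the switch certifies $L_{\theta_{j-1},a}$.

*Proof:* For (a), mix the configurations belonging to $(s,t,\sigma)$ so that $y_c$ has mean $a_c$. Scale the successors' weights by $1/q$, and give unused subtrees zero weight.

For (b), attach the given functionals to the successors in $\sigma$. Attach $4L_{9^{e_G}[s],\,3/4}$ to each test other than $\sigma$, and zero to the remaining children. Fallback configurations clearly satisfy (3). Consider a configuration $(s',t',\sigma',(y_c))$, and let $y$ be the mean of the $y_c$. The left side of (3) is $\Delta_{j-1}^2+y-a$.

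If $\sigma'=\sigma$, then $t$ and $t'$ agree in the moved bit, so $\Delta_j=\Delta_{j-1}$. The right side is at most $\Delta_j^2+y-a$, where (6) is used when $j=r$. This gives (3).

If $\sigma'\ne\sigma$, the two strips share at most one point. By (6) and (7), the right side is at most

$$\frac{\Delta_j^2+1}{400}+4\Big(\frac{\Delta_{j-1}^2}{16}-\frac12\Big)\le\frac{389}{400}\Delta_{j-1}^2+\frac{10}{400}-2\le\Delta_{j-1}^2-1 ,$$

which again gives (3). ■

**The adversary.** Fix a number of rounds $T$ and a message length $B$. An adversary keeps for each table a set of *candidates*, initially all $2^N$ functions. In each round, the table's next message partitions its candidates into at most $2^B$ classes. The adversary must retain a nonempty subset of one class. We allow the partitions to be arbitrary, so that strategies on disjoint blocks can be run simultaneously.

The *default move* retains a largest class. An entry of a table is *exposed* if all candidates agree on it. A table with at least $2^{N-b}$ candidates has at most $b$ exposed entries. If nonnegative masses are assigned to the tables of a block, its *exposure at $s$* is the total mass of the tables whose entry $s$ is exposed.

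Call a block *$(\tau,\alpha,\mu)$-resistant* if masses of total at most $\mu$ can be assigned so that the following holds. Suppose that, after some round $\tau_0\le T-\tau$, each of its tables has at least $2^{N-\tau_0B}$ candidates and its exposure at $s$ is less than 1. Then the adversary can play the next $\tau$ rounds so that two selections of candidates remain available, one making the block $\alpha$-low at $s$ and one making it $\alpha$-high at $s$.

A single table, with mass 1, is $(0,0,1)$-resistant.

**Lemma 4:** Let $G$ be $(\tau_G,\frac14,\mu_G)$-resistant and let $H$ be $(\tau_H,\alpha,\mu_H)$-resistant. Suppose $\beta>0$ satisfies $\mu_HTB\le\beta N$ and $\alpha+2\beta\le1$. Then $G\triangleright H$ is

$$\big(\tau_G+\tau_H+1,\;\alpha+2\beta,\;2qM^2\mu_G/\beta\big)\text{-resistant}.$$

*Proof:* In each test of a switch of step $j$, multiply the masses of $G$ by $q^{-2(j-1)}/\beta$. Give zero mass to the tables in copies of $H$. There are $q^{2(j-1)}$ switches of step $j$, so the total mass is at most $2qM^2\mu_G/\beta$.

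Suppose the hypothesis of resistance holds at $s$. Call a switch *bad* if one of its tests has exposure at least 1 at $s$, measured with the masses of $G$. A uniformly random path of successors then meets a bad switch with probability less than $\beta$.

For $\tau_G$ rounds, the adversary runs the strategy for $G$ at $s$ in every test of every good switch, and makes default moves elsewhere.

In the next round, it first makes default moves in all copies of $H$. This is possible because messages within a round are simultaneous. Call a copy *bad for $t$* if its exposure at $t$, measured with the masses of $H$, is now at least 1. Each of its tables has at most $TB$ exposed entries. Hence the copy is bad for at most $\mu_HTB\le\beta N$ pointers.

Choose $t$ uniformly at random, and independently at each switch choose a uniformly random admissible strip. Walk down from the top, always moving to a uniformly random successor in the chosen strip. A random point of a random row is uniform on the grid, as is a random point of a random column. The walk is therefore a uniformly random path, *independent of $t$*. It meets a bad switch, or ends in a copy bad for $t$, with probability at most $2\beta$. The adversary fixes $t$ and the strips so that this bound holds over the walk alone.

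At each good switch it now selects candidates that make the test of the chosen strip $\frac14$-low at $s$ and the other tests $\frac14$-high. It completes the round with default moves on the tables not yet played. For $\tau_H$ further rounds it runs the strategy for $H$ at $t$ in every good copy, with default moves elsewhere.

At the end, all good copies can be made $\alpha$-low at $t$, or all can be made $\alpha$-high. Apply Lemma 3 from the bottom up, using (5) at bad switches and bad copies. In the first case the block supplies $\mathbf m(\theta_0,a)$ with $a\le\alpha+2\beta$. In the second it certifies $L_{\theta_0,a}$ with $a\ge(1-2\beta)(1-\alpha)\ge1-\alpha-2\beta$. ■

We can now prove the bound for the setting of [3].

**Theorem 3:** There are absolute constants $c,C>0$ such that the following holds for all large $R$. There is an $(R,C)$-bounded family whose regions form a tree of depth at most $\log R$, with one tie-line between neighbours and at most $401^2$ tie-lines per region. No deterministic algorithm whose number of rounds and message length are both at most $\exp(c(\log R)^{1/3})$ returns an $R^{-C}$-solution on every member.

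*Proof:* For a large integer $k$, put

$$T=2^{k+1}-2,\quad B=2^k,\quad M=3k,\quad\beta=\frac1{16k},\quad\mu=\frac{2qM^2}\beta .$$

Then $\mu^2TB\le\beta N$. Let $J_0$ be a table and define

$$J_{j+1}=J_0\triangleright(J_j\triangleright J_j).$$

Each $J_j$ has scale at most 1, and $J_j\triangleright J_j$ has scale at most 2, so the compositions are defined.

We claim that $J_j$ is $(2^{j+1}-2,\,4j\beta,\,\mu)$-resistant for $j\le k$. This is clear for $j=0$. If it holds for some $j<k$, Lemma 4 shows that $J_j\triangleright J_j$ is $(2^{j+2}-3,\,(4j+2)\beta,\,\mu^2)$-resistant. A second application gives the claim for $j+1$. In particular, $J_k$ is $(T,\frac14,\mu)$-resistant.

Take a root with two copies of $J_k$ as children. For $i=1,2$, its $i$th configuration places $\mathbf m(0,1/4)$ on edge $i$. The tree has depth at most $18k^3+1$ and degree at most $q^2+2q+1=401^2$. Multiplying the constraints by 400 makes their data integral. Labels are $2^{O(k)}$, and certificate multipliers grow by a factor of at most 4 per level. Hence the size of the linear problem and all certificate coefficients are $2^{O(k^3)}$.

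Choose $k=\lfloor c'(\log R)^{1/3}\rfloor$, with $c'$ so small that these quantities are at most $R$ and the depth is at most $\log R$. Theorem 1 and Lemma 1 turn the feasible fillings of the tables into an $(R,C)$-bounded family.

Consider any deterministic algorithm with $T$ rounds and message length $B$. Initially no entry is exposed, so the adversary can run its strategy at the zero pointer in both children. This produces two instances on which all broadcasts coincide. In the first, child 1 is $\frac14$-low and child 2 is $\frac14$-high. In the second, their roles are exchanged.

Both instances are feasible, and the root outputs the same matrix on both. If both outputs were $R^{-C}$-solutions, then (4), applied with $L_{0,3/4}$ on the high child, would give $p_2\le1/5$ from the first and $p_1\le1/5$ from the second. This contradicts $p_1+p_2=1$. Since $T,B\ge2^k$, the theorem follows. ■

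*Remark 2:* Theorem 3 rules out a uniform error bound of the form $R^{O(1)}\exp(-t/(\log R)^{O(1)})$ after $t$ rounds, for deterministic algorithms with messages of polylogarithmic length. It is compatible with linear convergence on each fixed network.

*Remark 3:* After internal variables are eliminated, the instances of Theorems 2 and 3 become convex problems of polylogarithmic and bounded treewidth respectively. The theorems thus exclude the iteration bound discussed in [6] for methods that draw a limited number of bits from each convex summand per iteration. They do not exclude it for explicitly given linear programs of small treewidth, since our regions have many internal variables.

## IV. Conclusions

We have shown that a tree topology with few tie-lines per region does not ensure fast distributed solution of the OPF problem to inverse polynomial accuracy. On chains of polylogarithmic width, $R^{1/3-\eta}$ rounds are needed even with randomization and R-bit messages. On bounded-degree trees with single tie-lines, no deterministic algorithm achieves polylogarithmically many rounds with messages of polylogarithmic length.

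These are worst-case results for specially constructed networks, and the constants are large. We have not proved matching upper bounds. The exponent $1/3$ in Theorem 2 falls short of the interior-point exponent $1/2$, and the proof of Theorem 3 does not cover randomized algorithms.
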